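# Deciding the Existence of Universal Solutions for Relational to RDF Data Exchange with Positive Structural ShEx Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal solutions in relational to RDF data exchange, where the mapping consists of full dependencies with injective, non-overlapping IRI constructors and the target has a Shape Expression schema (ShEx). Our schemas are *positive* and *structural*: they may use recursion, disjunction, counting and inverse predicates freely, but not negation or constraints on values. We prove that it is decidable whether a source instance has a finite solution that maps homomorphically into all its finite solutions. More generally, we compute a smallest finite universal set of solutions whenever there is one. If infinite, locally finite solutions are admitted, the existence of a universal solution is 2EXPTIME-complete. We also decide whether all instances of a fully-typed setting have universal solutions and, when homomorphisms preserve all types, whether a schema guarantees one for every input that has a finite solution. In both cases a positive answer yields a polynomial-time construction for the fixed setting or schema. For arbitrary settings, the question for all instances is undecidable.

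## 1 Introduction

In *data exchange*, a source database is translated into a target database that has constraints of its own. The source rarely determines the target, so there are many *solutions*, and one of them has to be materialized. The accepted choice is a *universal solution*, one that maps homomorphically into all the others [11]. It gives the certain answers to all conjunctive queries. Universal solutions are usually obtained with the chase, under a syntactic condition that makes it terminate.

Boneva, Lozano and Staworko [3] brought this framework to *RDF* graphs constrained by *ShEx* schemas. In their schemas, a shape gives each predicate one type and one multiplicity among $1,?,*,+$. They propose *weak recursion* as the condition for universal solutions: no cycle of the schema may consist of mandatory predicates only. They leave larger fragments of ShEx for future work.

We replace sufficient conditions by decision procedures, for schemas with arbitrary recursion, disjunction, counting and inverse predicates. The following example shows that the answer may then depend on a global count over the data.

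**Example 1.** A database describes a workflow with the relations $\mathit{Fork}(\mathit{step},\mathit{label})$, $\mathit{Join}(\mathit{step},\mathit{label})$ and $\mathit{Next}(\mathit{from},\mathit{to})$. It is exported with an IRI constructor $f$:

$$
\begin{aligned}
\mathit{Fork}(x,l)&\Rightarrow \mathit{Triple}(f(x),\mathsf{fork},l)\land \mathsf{Step}(f(x))\land \mathit{Lit}(l)\\
\mathit{Join}(x,l)&\Rightarrow \mathit{Triple}(f(x),\mathsf{join},l)\land \mathsf{Step}(f(x))\land \mathit{Lit}(l)\\
\mathit{Next}(x,y)&\Rightarrow \mathit{Triple}(f(x),\mathsf{next},f(y))\land \mathsf{Step}(f(x))\land \mathsf{Step}(f(y))
\end{aligned}
$$

The target schema says that a fork has one predecessor and two successors, and a join the opposite:

$$
\mathsf{Step}\to(\mathsf{fork}{::}\mathit{Lit},\ \mathsf{next}^-{::}\mathsf{Step},\ \mathsf{next}{::}\mathsf{Step}^2)\ \mid\ (\mathsf{join}{::}\mathit{Lit},\ \mathsf{next}^-{::}\mathsf{Step}^2,\ \mathsf{next}{::}\mathsf{Step}).
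$$

Suppose that the database records one cycle of $k\ge1$ forks followed by $m\ge1$ joins, with distinct labels. Finite solutions always exist, and some have linear size. A finite universal solution exists if and only if $k=m$, and then every such solution has at least $2^k$ triples (Appendix C.4). ∎

The question is not settled even for the fragment of [3].

**Example 2.** The schema $T\to p{::}T'^{\,1}$, $T'\to p{::}T^*$ is weakly recursive. Let the mapping produce one node with both types. Such a node needs a $p$-successor, which again has both types. Every finite solution therefore contains a directed $p$-cycle, of some length $\ell$. It does not map to the solution that is a cycle of length $\ell+1$, so there is no finite universal solution. Hence [3, Proposition 1], which is stated for arbitrary settings, fails in that generality. The example does not affect the fully-typed settings on which [3] concentrates. ∎

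For positive structural schemas and the mappings of Section 2, our contributions are the following.

- An algorithm that decides whether a source instance has a finite universal solution, or a finite universal set of solutions, and computes it (Theorem 2).
- 2EXPTIME-completeness of the existence of a universal solution when infinite, locally finite solutions are admitted (Theorem 3).
- Algorithms that decide existence for *all* inputs, given a fully-typed setting or, if homomorphisms preserve all types, given a schema alone. A positive answer implies a construction that is polynomial in the data (Theorems 4 and 5). For arbitrary settings the question is undecidable (Theorem 6).

The main tool is a regularity theorem. The cores of the homomorphically minimal tree-shaped solutions, finite or not, are recognized by a tree automaton (Theorem 1).

**Related Work.** *Universal Solutions.* For arbitrary dependencies, the existence of a finite universal model is undecidable [9]. That paper also introduces universal model sets for disjunctive constraints. Hernich [13] decides existence for guarded tgds with non-conflicting keys, which have neither disjunction nor general counting. For deterministic ShEx without inverses, Boneva, Staworko and Lozano [4] observe that finite universal solutions may not exist, and they weaken homomorphism to simulation.

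In description logics, *materializability* asks that every consistent instance have a possibly infinite model giving exactly the certain answers [15]. It is decidable for $\mathcal{ALCHIQ}$ ontologies of depth one [14], and the bouquets of Section 6 are borrowed from that proof. That result concerns neither a single given instance nor finite models.

*Trees, Counting.* Erdős, Pálvölgyi, Tardif and Tardos [10, Theorem 5.4] prove that the cores of the minimal members of a regular family of *finite* forests form a regular family. Automata for extremal tree queries appear in [7]. Theorem 1 is a counterpart for infinite forests attached to a database, and we prove it with a game on sections of homomorphisms. We also use known techniques: linear equations for finite models [6], edge switching [17], compactness for infinite cores [2], and backward paths that check a computation [5].

**Organization.** Section 2 gives the definitions. Section 3 describes schemas by local neighborhoods, and Section 4 states the regularity theorem. Section 5 treats one source instance and Section 6 all of them. Section 7 concludes. The proofs are in the appendices.

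## 2 Preliminaries

**RDF Graphs.** Nodes are IRIs, blank nodes or literals. Blank nodes and null literals are *nulls*, and all other nodes are *constants*. Let $\mathcal T$ be a finite set of shape names. A *graph* has a set of nodes, a set of triples $(n,p,m)$ with $n$ not a literal, and a set of *types* on each node. The types of a non-literal are in $\mathcal T$, and the only possible type of a literal is $\mathit{Lit}$. Graphs are *locally finite*: each node occurs in finitely many triples. A *ground graph* is a finite graph without nulls. In a *multigraph*, triples may be repeated and all nodes are regarded as nulls.

A *role* is a predicate $p$ or its inverse $p^-$, with $(p^-)^-=p$. A triple $(n,p,m)$ has two *half-edges*. One is at $n$, with role $p$ and *far end* $m$. The other is at $m$, with role $p^-$ and far end $n$. The far end of a half-edge with role $r$ is an *$r$-neighbor*.

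**Shape Expression Schemas.** *Regular bag expressions* [18] are given by

$$E::=\varepsilon\ \ \big|\ \ r{::}S\ \ \big|\ \ (E\mid E)\ \ \big|\ \ (E,E)\ \ \big|\ \ E^{[l;m]},$$

where $r$ is a role, $S\in\mathcal T\cup\{\mathit{Lit}\}$, and $l\le m\le\infty$ are written in binary. An expression denotes a set of bags of *atoms* $r{::}S$. The operators are choice, bag union and repetition. We abbreviate $E^{[m;m]}$, $E^{[0;\infty]}$ and $E^{[1;\infty]}$ to $E^m$, $E^*$ and $E^+$.

A node *satisfies* $E$ if atoms can be assigned to those of its half-edges whose role occurs in $E$, so that the resulting bag belongs to $E$. Here $r{::}S$ may be assigned to a half-edge with role $r$ whose far end has type $S$. A node satisfies a shape name if it has that type.

A (positive structural) *schema* $\mathbf S=(\mathcal T,\delta)$ maps each $T\in\mathcal T$ to a combination $\delta(T)$ of expressions and shape names, built with AND and OR. A graph or multigraph is *valid* if every node of type $T\in\mathcal T$ satisfies $\delta(T)$.

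**Data Exchange.** Following [3], a *setting* has a relational schema with functional dependencies, a schema $\mathbf S$, IRI constructors, and a finite set of *st-tgds* $\varphi\Rightarrow\psi$ without existential variables. The body $\varphi$ is a conjunction of source atoms. The head $\psi$ is a conjunction of type atoms and $\mathit{Triple}$ atoms with constant predicates. Its terms are variables, which denote literals, and constructor terms $f(\mathbf x)$, which denote IRIs. Heads respect the above restrictions on literals. Constructors are injective, have disjoint ranges, and are computable in polynomial time.

A source instance $I$ is finite, and it is *valid* if it satisfies the functional dependencies. The st-tgds produce from $I$ a ground graph $G_I$. A *solution* for a ground graph $G$ is a valid graph that contains the nodes, triples and types of $G$. A solution for $I$ is a solution for $G_I$. We disregard the trivial case of an empty $G$.

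A setting also specifies a set of *visible* types. A *homomorphism* $J\to J'$ fixes constants and preserves triples and visible types. In [3] all types are visible. With no visible types, one compares plain RDF graphs.

**Definition 1 (Universal solution).** A *universal set* for $G$ is a set of finite solutions such that every finite solution receives a homomorphism from one of its members. A *universal solution* is a finite solution $U$ such that $\{U\}$ is a universal set. An *unrestricted universal solution* is a solution, finite or not, that maps to every solution, finite or not.

Deleting triples whose predicate occurs neither in $\mathbf S$ nor in the mapping (or in $G$) preserves solutions. We therefore work with a finite set of predicates.

## 3 ShEx Schemas as Sets of Stars

The *color* of a node records its types and whether it is a literal. A *coloring* of a graph is a choice of colors for its nodes that only adds types. The *sort* of a half-edge is its role together with the color of its far end. The *star* of a node is the bag of the sorts of its half-edges.

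Validity at a node depends only on its color and its star. Let $N_c$ be the set of stars allowed at color $c$. For a literal color these are the bags with inverse roles only. Let $N^{\mathrm{fin}}_c\subseteq N_c$ be the set of stars that occur at color $c$ in some finite valid graph.

A set of bags is *linear* if it consists of a *base* plus arbitrary sums of finitely many *periods*. It is *semilinear* if it is a finite union of linear sets.

**Lemma 1.** *The sets $N_c$ and $N_c^{\mathrm{fin}}$ are effectively semilinear. For $N_c$, bases and periods with at most exponentially many elements suffice.*

We build finite solutions from local pieces. Fix a finite graph $H$ with a coloring $\chi$, a node $a$ of $H$, and a set $Y$ of half-edges at $a$. A *patch* for $Y$ consists of a finite valid multigraph $K$, a *center* $x\in K$ of color $\chi(a)$, and a sort-preserving injection that *matches* $Y$ with half-edges at $x$. The patch is *full* if $Y$ contains all half-edges at $a$.

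Let $D$ contain the nodes and triples of $H$. The patch *fits* $D$ if some homomorphism $K\to D$ sends $x$ to $a$ and, for each $y\in Y$, sends the far end of the match of $y$ to the far end of $y$.

**Lemma 2.** *Given a full patch at each node of $H$, one can compute in polynomial time a finite valid graph $J$ with the following properties. It consists of $H$, colored by $\chi$, and additional nulls and triples. Each node of $H$ has in $J$ the star of its center. Finally, $J$ maps to every $D$ that all the patches fit.*

Stars can be arbitrarily large, but it is enough to consider boundedly many half-edges at a time. Let $\eta$ be the maximum, over all colors $c$, of $\sum_\ell(|b_\ell|+1)$, where the $b_\ell$ are the bases of the linear sets that make up $N_c$.

**Lemma 3.** *Suppose that a patch is given for every set of at most $\eta$ half-edges at $a$. From at most $\deg(a)+1$ copies of these patches one can assemble a full patch at $a$ that fits every $D$ that they all fit.*

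## 4 Minimal Patterns

Fix a ground graph $G$. A *forest* is a solution obtained by coloring $G$ and attaching to each of its nodes a possibly infinite tree of nulls. Each null is linked to its parent by exactly one triple, in either direction. The *depth* of a node is its distance from $G$.

A *pattern* has the same form, except that its nodes carry only sets of visible types and are subject to no constraint. Every forest is viewed as a pattern by forgetting the rest of its colors.

Let $\mathcal N$ be either $N$ or $N^{\mathrm{fin}}$. Let $\beta$ bound the sizes of its bases and periods, let $d\ge1$ bound the degrees in $G$, and put $\Delta=(d+1)\beta$. We write $\mathcal M(\mathcal N)$ for the set of forests of degree at most $\Delta$ whose stars are all in $\mathcal N$.

**Lemma 4.**

1. *Every solution whose stars are in $\mathcal N$ receives a homomorphism from a member of $\mathcal M(\mathcal N)$.*
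2. *For every $M\in\mathcal M(N^{\mathrm{fin}})$ and every $k\ge1$ there is a finite solution $J$ with the following property. If a graph $U\supseteq G$ has at most $k$ nodes, all connected to $G$, and $U\to J$, then $U\to M$.*

A *section* of a homomorphism $h:M\to F$ is a homomorphism $s:F\to M$ with $h\circ s=\mathrm{id}_F$.

**Definition 2 (Minimal pattern).** A pattern $F$ is *minimal* if some member of $\mathcal M(\mathcal N)$ maps to $F$, and every homomorphism from a member of $\mathcal M(\mathcal N)$ to $F$ has a section. We write $\mathrm{Min}(\mathcal N)$ for the set of minimal patterns up to isomorphism.

Sections are injective, so minimal patterns have degree at most $\Delta$. We *code* them by full $k$-ary trees, where $k=\Delta|G|$. The root stands for all of $G$, and its label gives the visible types of each constant. The label of a null gives its visible types, the role leading to its parent and, at depth one, the name of that parent. Unused places are filled with dummy nodes. Two patterns are isomorphic exactly when their codes are isomorphic as unordered labeled trees.

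**Theorem 1.** *For both choices of $\mathcal N$:*

1. *Every member of $\mathcal M(\mathcal N)$ receives a homomorphism from a minimal pattern.*
2. *Every homomorphism between minimal patterns is an isomorphism.*
3. *One can construct a nondeterministic parity tree automaton that accepts exactly the codes of minimal patterns. For $\mathcal N=N$ and $G=G_I$, the construction takes doubly exponential time in the setting and $I$, and uses exponentially many priorities.*

The third item is the reason for defining minimality by sections. An arbitrary homomorphism from $F$ can fold distant branches of $F$ onto each other, and a tree automaton cannot compare such branches. A section sends children to children, so its existence can be refuted along a single branch.

## 5 Universal Solution

Minimal patterns determine all three notions of Definition 1.

**Lemma 5.**

1. *$G$ has an unrestricted universal solution iff $\mathrm{Min}(N)$ has exactly one member.*
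2. *$G$ has a finite universal set iff the patterns in $\mathrm{Min}(N^{\mathrm{fin}})$ have bounded depth and each such pattern $F$ receives a homomorphism from a finite solution $U_F$. In that case the $U_F$ form a universal set of least cardinality.*

Counting enters the second item twice. It determines which stars occur in finite graphs, and it determines whether $U_F$ exists. In Example 1 the only minimal pattern is $G$ itself, and $U_G$ exists exactly when $k=m$.

**Theorem 2.** *Given a setting with a positive structural schema and a source instance, it is decidable whether the instance has a finite universal set. If it does, one of least cardinality can be computed. In particular, it is decidable whether the instance has a universal solution.*

**Theorem 3.** *Given a setting with a positive structural schema and a source instance, deciding whether there is an unrestricted universal solution is 2EXPTIME-complete. The lower bound holds both when all types are visible and when none is.*

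## 6 Universal Solutions for All Instances

We first extend the fully-typed settings of [3] to regular bag expressions with inverses. Put $\delta(\mathit{Lit})=\varepsilon$. Call $(T,r,S)$ *compatible* if every atom of $\delta(T)$ with role $r$ has type $S$, and every atom of $\delta(S)$ with role $r^-$ has type $T$.

**Definition 3 (Fully-typed setting).** A setting is *fully-typed* if the following hold.

- Each $\delta(T)$ is a single expression, and $(T,r,S)$ is compatible for every atom $r{::}S$ in it.
- Each constructor is associated with one shape name, and variables with $\mathit{Lit}$. Each head asserts exactly the associated type of each of its terms.
- For every head atom $\mathit{Triple}(t,p,t')$ whose terms have types $T$ and $S$, the triple $(T,p,S)$ is compatible.

The setting of Example 1 is fully-typed.

**Theorem 4.** *Given a fully-typed setting, it is decidable whether every valid source instance has a universal solution. If so, then for this fixed setting a universal solution can be computed in polynomial time. It is also decidable whether every valid source instance has a finite universal set.*

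Weak recursion was meant to be a guarantee given by the schema alone. Call a schema *safe* if every ground graph that has a finite solution has a universal solution. A *bouquet* is a ground graph made of a center and leaves, each leaf being linked to the center by one triple.

**Theorem 5.** *Let all types be visible. A positive structural schema is safe iff every bouquet over its predicates that has at most $\eta$ leaves and a finite solution has a universal solution. Hence safety is decidable. For a fixed safe schema, one can test in polynomial time whether a ground graph has a finite solution and, if so, compute a universal one. It is also decidable whether every ground graph has a finite universal set.*

Both proofs combine Theorem 2 with Lemmas 2 and 3. They show that the exponential size in Example 1 is possible only because some other instance has no universal solution at all.

Theorem 4 does not extend to arbitrary settings.

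**Theorem 6.** *It is undecidable whether every source instance of a given setting has a universal solution. This holds even if all types are visible, there are no functional dependencies and no inverse roles, and every instance has a finite solution.*

## 7 Conclusion and Future Work

For positive structural ShEx, the existence of a universal solution can be decided without any restriction on recursion. It can also be decided in advance for all instances of a fully-typed setting and, with all types visible, for all inputs of a schema.

We have determined the exact complexity only for unrestricted universal solutions. The complexity of the problems in Theorems 2, 4 and 5 remains open. Negation and value sets are not covered. Value sets let a schema name individual nodes, which prevents the copying of nodes used in Lemmas 2 and 4.

## A ShEx Schemas as Sets of Stars

Let $K$ be a finite multigraph with triples $e_1,\dots,e_n$. Its *cover* $\hat K$ has the nodes $(x,j)$ for $x\in K$ and $j\in\mathbb Z_{4n}$, each colored as $x$. For each $e_i=(x,p,y)$ and each $j$, it has the triple $((x,j),p,(y,j+2i-1))$. If $n=0$, let $\hat K=K$.

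The projection $\hat K\to K$ preserves colors and stars. The cover is bipartite, by the parity of $j$. Any two of its nodes are linked by at most one triple, since $\pm1,\pm3,\dots,\pm(2n-1)$ are distinct modulo $4n$.

### A.1 Proof of Lemma 1

For a literal color the claim about $N_c$ is clear. Otherwise, $c$ fixes which shape names are satisfied. So $N_c$ is a finite union of sets, each requiring all expressions in some set $\mathcal X$ to be satisfied. We describe such a set by linear equations, as in [18].

Take one unknown for each sort and each way of assigning to that sort a suitable atom in every $E\in\mathcal X$ in which its role occurs. It counts the half-edges so assigned. Take also an unknown $n_e$ for each occurrence $e$ of a subexpression. Require:

- $n_E=1$ for $E\in\mathcal X$;
- $n_e=n_{e_1}+n_{e_2}$ for $e=(e_1\mid e_2)$, and $n_e=n_{e_1}=n_{e_2}$ for $e=(e_1,e_2)$;
- $l\,n_e\le n_{e_1}\le m\,n_e$ for $e=e_1^{[l;m]}$; when $m=\infty$, split into the case $n_e=n_{e_1}=0$ and the case $n_e\ge1$, $n_{e_1}\ge l\,n_e$;
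- for each $E$ and each atom, the number of half-edges assigned that atom in $E$ is the sum of $n_e$ over its occurrences in $E$.

By induction on $e$, the constraints below $e$ say that the atoms counted there form a sum of $n_e$ bags of $e$. With slack variables we obtain systems with polynomially many equations, exponentially many unknowns and exponentially bounded coefficients.

By [16], the minimal nonzero solutions of $A\mathbf y=0$ over $\mathbb N$ have 1-norm at most $(1+\max_i\sum_j|A_{ij}|)^{\operatorname{rank}A}$. An extra column gives the corresponding bound for the minimal solutions of $A\mathbf y=\mathbf b$. Every solution of the latter system is a minimal one plus a sum of minimal homogeneous solutions. Summing the unknowns of each sort gives the required bases and periods.

For $N^{\mathrm{fin}}$, let $N_d^*$ be the set of finite sums of members of $N_d$, which is effectively semilinear. We claim that $v\in N_c^{\mathrm{fin}}$ iff $v\in N_c$ and there are bags $z_c\in v+N_c^*$ and $z_d\in N_d^*$ for $d\ne c$ such that

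$$z_d(p,d')=z_{d'}(p^-,d)\qquad\text{for all colors }d,d'\text{ and predicates }p.$$

Given a finite valid graph, sum the stars of each color. Conversely, create a node for each summand, pair the half-edges as the equations allow, and take the cover. This proves the claim. The condition is Presburger-definable, hence effectively semilinear [12]. ∎

### A.2 Proof of Lemma 2

Replace each patch by its cover, with a lift of the old center as the center $x_a$. This preserves fitting. Take the disjoint union of the results.

For each triple $(a,p,b)$ of $H$, its two half-edges are matched with triples $(x_a,p,b')$ and $(a',p,x_b)$. Replace these by $(x_a,p,x_b)$ and $(a',p,b')$. The nodes $a'$ and $b'$ have colors $\chi(a)$ and $\chi(b)$, so no star changes.

Distinct half-edges of $H$ use distinct triples, and the far ends of these are distinct and are not centers. So the replacements do not interfere. No triple is duplicated. Indeed, if $a\ne b$ then $a'$ and $b'$ lie in different patches, and if $a=b$ they are two neighbors of $x_a$ in a bipartite graph. Rename each $x_a$ to $a$ to obtain $J$.

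Suppose that all patches fit $D$, and take the union of the witnessing homomorphisms. It sends $x_a$ and $a'$ to $a$, and $x_b$ and $b'$ to $b$. So it also preserves the new triples. ∎

### A.3 Proof of Lemma 3

Let $K_Y$ be the patch given for $Y$. The star of its center lies in one of the linear sets of $N_{\chi(a)}$, say the one with index $\ell(Y)$. Partition the half-edges at the center accordingly into one *base group* and several *period groups*.

Call a half-edge $y$ at $a$ *$\ell$-free* if it is matched into a period group in some $K_Y$ with $\ell(Y)=\ell$. Let $Y_\ell$ consist of all half-edges at $a$ that are not $\ell$-free, or of $|b_\ell|+1$ of them if there are more. The union $Y$ of all the $Y_\ell$ has at most $\eta$ elements.

Put $\ell=\ell(Y)$. In $K_Y$, every member of $Y_\ell$ is matched into the base group, so $|Y_\ell|\le|b_\ell|$. Hence $Y_\ell$ contains all half-edges that are not $\ell$-free, and every $y\notin Y$ is $\ell$-free.

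For each $y\notin Y$, add a disjoint copy of a patch witnessing this. Detach from its center the period group that contains the match of $y$, and attach this group to the center of $K_Y$. The two centers have the same color, so no sort changes. Both of their stars remain in the $\ell$-th linear set. The result is therefore a full patch. The homomorphisms witnessing that the copies fit $D$ send all centers to $a$, so their union witnesses that the result fits $D$. ∎

## B Minimal Patterns

### B.1 Proof of Lemma 4

(1) Let $w\subseteq v\in\mathcal N_c$ with $|w|\le d$. Write $v$ as a base plus periods, and keep the base and at most $d$ periods that together cover $w$. This gives $v'\in\mathcal N_c$ with $w\subseteq v'\subseteq v$ and $|v'|\le\Delta$.

Let $J$ be the given solution, and color $G$ as in $J$. At each node of $G$, select in this way at most $\Delta$ of its half-edges in $J$, including those of $G$. For each other selected half-edge, create a null child that copies its far end. At each new null, select half-edges of the node it copies, including the one that leads back to its parent, and continue. The resulting forest is in $\mathcal M(\mathcal N)$, and it maps to $J$ by sending copies to originals.

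(2) Let $H$ be $M$ cut off at depth $k$. The star of each of its nodes in $M$ occurs in a finite valid graph, which serves as a full patch. Lemma 2 gives a finite solution $J\supseteq H$ in which the nodes of $H$ of depth less than $k$ have no triples outside $H$. Every node of $U$ is at distance less than $k$ from $G$. Thus a homomorphism $U\to J$ uses only nodes and triples of $H$. ∎

### B.2 Proof of Theorem 1

Write $\mathcal M=\mathcal M(\mathcal N)$. Homomorphisms do not increase depth. By König's lemma, a pattern maps to another iff all its finite-depth truncations do.

**Item 1.** Coded as trees labeled with colors, the members of $\mathcal M$ form a compact space. For a finite pattern $q$, the condition $q\to M'$ depends on a bounded depth of $M'$, so it is both open and closed.

Fix $M\in\mathcal M$ and enumerate the finite patterns as $q_1,q_2,\dots$. Let $\mathcal M_0=\{M'\in\mathcal M: M'\to M\}$. This set is closed, because it consists of the $M'$ that receive no $q_i$ with $q_i\not\to M$. Let

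$$\mathcal M_i=\{M'\in\mathcal M_{i-1}:q_i\not\to M'\}$$

if this set is nonempty, and $\mathcal M_i=\mathcal M_{i-1}$ otherwise. By compactness, some $M^*$ lies in every $\mathcal M_i$.

Suppose that $M'\in\mathcal M$ and $M'\to M^*$. Then $M'$ also lies in every $\mathcal M_i$. If $q_i\to M^*$, the second case applied at step $i$, so $q_i\to M'$. Hence

$$M'\in\mathcal M\text{ and }M'\to M^*\quad\text{imply}\quad M^*\to M'.\tag{$*$}$$

We now take the core of $M^*$, viewed as a pattern. Let $B_n$ be its finite set of nodes of depth at most $n$. Every endomorphism maps $B_n$ into itself. The endomorphisms $e$ that minimize $|e(B_n)|$ form a nonempty closed set, which is stable under composition with any endomorphism on either side. So finitely many of these sets always intersect, and by compactness some $e$ lies in all of them. The powers $e^{m!}$ stabilize on each $B_n$. Passing to their limit, we may assume that $e$ is idempotent.

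Let $F$ be induced by the image of $e$. It contains $G$ and is connected to $G$, so it is a pattern. We have $M^*\to F\to M^*\to M$.

Let $g$ be an endomorphism of $F$. By the choice of $e$ we have $|ge(B_n)|\ge|e(B_n)|$, so $g$ permutes the finite set $e(B_n)=F\cap B_n$. On this set, $g^{-1}$ is a power of $g$. Hence $g$ is an automorphism.

Finally, let $h:M'\to F$ with $M'\in\mathcal M$. By $(*)$ there is $j:F\to M'$. Then $hj$ is an automorphism, and $j(hj)^{-1}$ is a section of $h$. So $F$ is minimal.

**Item 2.** Let $g:F'\to F$ with both patterns minimal, and take $h:M\to F'$ with $M\in\mathcal M$. Since $gh$ has a section, $g$ has a section $s$. By the same argument, $s$ has a section $t$. Then $g=gst=t$, so $s$ is the inverse of $g$.

**Item 3.** Fix a pattern $F$. A *position* is a triple $(u,c,w)$, where $u$ is a node of $F$, $c$ is a color whose visible types are all carried by $u$, and $w$ is a bag of sorts. It stands for a node of color $c$ that is sent to $u$, and $w$ lists the half-edges of that node that do not lead to its children.

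A *move* from $(u,c,w)$ is a list of triples $(r_i,c_i,u_i)$ such that:

- $u_i$ is an $r_i$-neighbor of $u$ in $F$;
- the bag $w+\sum_i\{(r_i,c_i)\}$ is in $\mathcal N_c$ and has size at most $\Delta$;
- each $(u_i,c_i,\{(r_i^-,c)\})$ is a position, called a *successor at* $u_i$.

A coloring $\chi$ of $G$ gives each node $a$ of $G$ the *initial position* $(a,\chi(a),w_a)$, where $w_a$ is the star of $a$ in $G$ under $\chi$. We consider only colorings for which these are positions. Giving $M\in\mathcal M$ and $h:M\to F$ is the same as giving $\chi$ and, from each initial position, a tree of moves in which every successor makes a move in turn.

The *live* positions form the greatest set in which every position has a move with all successors in the set. A move is live if all its successors are live. The *evasive* positions form the least set that contains $(u,c,w)$ whenever it has a live move such that

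- (i) $u$ carries a type that $c$ lacks, or
- (ii) $u$ has a child $v$ such that all successors at $v$ are evasive (there may be none).

Clearly, some member of $\mathcal M$ maps to $F$ iff, for some $\chi$, all initial positions are live.

*Claim. Some homomorphism from a member of $\mathcal M$ to $F$ has no section iff, for some $\chi$, all initial positions are live and one of them is evasive.*

Consider $h:M\to F$. A section is injective and fixes $G$, so by induction on depth it sends children to children. Say that $m\in M$ *lifts* if there is a homomorphism $s$ from the subtree of $F$ at $h(m)$ to the subtree of $M$ at $m$, with $s(h(m))=m$ and $hs=\mathrm{id}$. Then $h$ has a section iff every node of $G$ lifts.

Let $X$ be the least set that contains $m\in M$ whenever $h(m)$ carries a type that $m$ lacks, or $h(m)$ has a child $v$ such that all children of $m$ sent to $v$ are in $X$. By induction, no node of $X$ lifts. Every $m\notin X$ lifts: for each child $v$ of $h(m)$, choose a child of $m$ outside $X$ that is sent to $v$, and continue downwards. The chosen triples have the right roles, because only one triple links $v$ to its parent.

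By induction, the position of every node in $X$ is evasive. Conversely, again by induction, every evasive position starts a tree of moves whose root is in $X$. To build it, make the witnessing move, use the induction hypothesis for the successors at $v$ in case (ii), and make live moves everywhere else. This proves the claim.

Both conditions are checked by a two-way alternating parity automaton on the code of $F$. Its head is at $u$. Its state holds $c$, the single sort in $w$, the name of $u$ if $u\in G$, and a flag saying whether liveness or evasiveness is being checked. A transition is a disjunction over moves, with auxiliary states to test the labels of children. Liveness states have even priority and evasiveness states have odd priority. The choice of $\chi$ and the moves from the initial positions are part of the first transition, so they need no states. Intersecting the first automaton with the dual of the second, and with a test that the tree is a code, gives exactly the codes of minimal patterns.

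By [20], a two-way alternating parity automaton with $n$ states on $k$-ary trees has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n,k)}$ states and $\mathrm{poly}(n)$ priorities. It can be built in time polynomial in that bound and in the size of the given automaton.

Let $\mathcal N=N$ and $G=G_I$. Then $|G|$, $\Delta$, $k$ and $n$ are at most exponential, by Lemma 1. The numbers of letters, colorings and moves are at most doubly exponential. Membership of a bag of size at most $\Delta$ in $N_c$ is tested in doubly exponential time with the systems of A.1. The stated bounds follow. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Lemma 5

(1) Suppose that $\mathrm{Min}(N)=\{F\}$, and take $M\to F$ with $M\in\mathcal M(N)$. By Lemma 4(1) and Theorem 1(1), $F$ maps to every solution. So $M$ is an unrestricted universal solution.

Conversely, let $U$ be one. Some minimal $F_0$ maps to $U$. For any minimal $F$, take $M\to F$ with $M\in\mathcal M(N)$. Then $F_0\to U\to M\to F$, so $F\cong F_0$ by Theorem 1(2).

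(2) Suppose that the condition holds. Since depth and degree are bounded, there are finitely many minimal patterns. The stars of a finite solution $J$ are in $N^{\mathrm{fin}}$, so $U_F\to F\to J$ for some minimal $F$. Thus the $U_F$ form a finite universal set.

Conversely, let $\mathcal U$ be a finite universal set. We may delete from its members the components that do not meet $G$. Let $k$ bound their numbers of nodes. Take a minimal $F$, a forest $M\in\mathcal M(N^{\mathrm{fin}})$ with $M\to F$, and the solution $J$ of Lemma 4(2). Some $U\in\mathcal U$ maps to $J$, hence to $M$, hence to $F$.

By Lemma 4(1), some $M'\in\mathcal M(N^{\mathrm{fin}})$ maps to $U$. The composite $M'\to U\to F$ has a section. Therefore $U\to F$ is onto, so $F$ has at most $k$ nodes, and moreover $F\to U$. If the same $U$ serves $F$ and $F'$, then $F\to U\to F'$, so $F\cong F'$. Hence $|\mathcal U|\ge|\mathrm{Min}(N^{\mathrm{fin}})|$. ∎

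### C.2 Proof of Theorem 2

We test the condition of Lemma 5(2). Let the automaton for $\mathrm{Min}(N^{\mathrm{fin}})$ have $n$ states. If an accepted code has a non-dummy node deeper than $n$, then a state repeats on the path to that node. Repeating the corresponding segment gives accepted codes of arbitrarily deep patterns. So the depth is bounded iff it is at most $n$, which is an emptiness test. In that case we list all minimal patterns by membership tests.

It remains to decide whether a finite solution maps to a given finite pattern $F$. Refine the colors to pairs $(c,u)$, where $u\in F$ carries the visible types of $c$. Allow a refined star at $(c,u)$ if it projects to a member of $N_c$ and, for each of its sorts $(r,(c',u'))$, the node $u'$ is an $r$-neighbor of $u$. These sets are semilinear. A multigraph with allowed refined stars is a valid multigraph together with a homomorphism to $F$. The last argument of A.1 computes the refined stars that occur in finite such multigraphs.

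Now try each coloring $\chi$ of $G$, and give each $a\in G$ the refined color $(\chi(a),a)$. Test whether the refined star of each $a$ in $G$ is contained in one of the stars just computed for its refined color. If a finite solution maps to $F$, its coloring passes the test. If a coloring passes, we have full patches that fit $F$, and Lemma 2 gives $U_F$. Once it is known to exist, $U_F$ can be found by enumeration. ∎

### C.3 Proof of Theorem 3

**Upper bound.** By Lemma 5(1), we must test whether the automaton for $\mathrm{Min}(N)$ accepts some tree, and whether all accepted trees are isomorphic as unordered trees.

For a parity tree automaton of size $m$ with $\pi$ priorities, solving the emptiness game takes time $m^{O(\pi)}$. It yields the states from which some tree is accepted, and a positional strategy that chooses one transition for each of them (see [19]). Following the chosen transitions from $q$ produces a tree $t_q$ that is accepted from $q$. Isomorphism between the $t_q$ is computed in polynomial time, by refining a partition of the states according to the label and the multiset of classes of the children. Here and below we use that, by König's lemma, finitely branching trees are isomorphic when all their truncations are.

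We claim that all accepted trees are isomorphic iff

$$t_q\cong\sigma(t_{q_1},\dots,t_{q_k})$$

for every transition $q\to\sigma(q_1,\dots,q_k)$ that occurs in an accepting run. These transitions are found by reachability.

Suppose that the condition holds. By induction on $j$, in every accepting run the subtree at a node with state $q$ is isomorphic to $t_q$ up to depth $j$. So every accepted tree is isomorphic to the tree of the initial state.

Suppose that it fails for some transition. Substitute the two trees at a node with state $q$ in an accepting run. Both results are accepted. They are not isomorphic, because the equal multisets of siblings cancel at each level above that node.

By Theorem 1(3), the whole test takes doubly exponential time.

**Lower bound.** Fix an alternating Turing machine with a 2EXPTIME-hard language that works in exponential space and halts on all branches [8]. For a given input, configurations are words of length $L=2^n\ge4$ over an alphabet $\Gamma$, with $n$ polynomial. They begin and end with a border symbol, and the state is part of the scanned symbol. A non-halting configuration has two successors. Each inner symbol of successor $j\in\{0,1\}$ is $\theta_j(\tau)$, where $\tau\in\Gamma^3$ lists the symbols at and around its place in the previous configuration.

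We first describe some trees over one predicate $p$, with symbols of $\Gamma$ on some nodes.

For $\tau\in\Gamma^3$, a *$\tau$-probe* at $x$ is a fresh directed path $y_{L+2}\to\dots\to y_1\to x$. The nodes $y_{L+2},y_{L+1},y_L$ spell $\tau$, and the others have no symbol. A *spine* at $x$ is a fresh infinite path $x\to x_1\to x_2\to\cdots$ with all probes at every $x_i$. Let $t$ consist of a root with a spine.

A *pseudo-computation* consists of a root followed by a tree of *blocks*. A block is a directed path of $L$ *cells* with one symbol each, the first and last being border symbols. The first block is the initial configuration. Every block contains a state, and its first state is not rejecting. If that state is universal, the block is followed by a 0-block and a 1-block. If it is existential, the block is followed by one of the two, and if it is accepting, by neither.

An *error* is an inner cell of a $j$-block whose symbol is not $\theta_j(\tau)$, where $\tau$ is spelled by the cells $L+1$, $L$ and $L-1$ steps above it. The machine accepts iff some pseudo-computation is finite and has no error.

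We *decorate* a pseudo-computation as follows. Every cell gets all probes. An inner cell of a $j$-block with symbol $\gamma$ also gets, for each $\tau$ with $\theta_j(\tau)\ne\gamma$, a new successor called a *$\tau$-accuser*. This node gets a spine and all probes except the $\tau$-probe.

*Claim. The tree $t$ maps to a decorated pseudo-computation, preserving the root and the symbols, iff the pseudo-computation is infinite or has an error.*

Such a map amounts to an infinite directed path from the root, at each later node of which every probe can be mapped. The path either follows an infinite branch of cells, where all probes are present, or passes through a $\tau$-accuser into its spine. In the second case the only question is whether the $\tau$-probe can be mapped at the accuser.

It cannot map onto another probe of the accuser, because the symbols differ. Suppose that it follows the cells up to $y_i$ and then enters a probe. If $i<L$, then $y_L$ lands on a node without a symbol. If $i\in\{L,L+1\}$, then $y_{L+2}$ does. So it must follow the cells all the way. This succeeds exactly when the cells $L+1$, $L$ and $L-1$ steps above the accused cell spell $\tau$, which witnesses an error. The claim follows.

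Next we describe these trees by polynomially many *clauses* that must hold at every node. A clause is a disjunction of items $A$, $\neg A$, $\exists r.A$ and $\forall r.A$, where $A$ is a unary name and $r\in\{p,p^-\}$. The last two items say that some, respectively every, $r$-neighbor has $A$. The symbols of $\Gamma$ are names, and the root has the name $\mathsf{Root}$. A name $Z$ propagates along $p$ and $p^-$, so in a connected model it holds everywhere or nowhere.

- The first group of clauses applies where $Z$ is false. It consists of Horn rules that generate $t$. Existential items create the spine and the probes. Each probe stores $\tau$ and counts up to $L+2$, using two names per bit and $\forall p^-$ items to increment. Thus $t$, with these auxiliary names, is a model and maps to every connected model without $Z$.
- The second group applies where $Z$ is true. It makes all auxiliary names of the first group true everywhere. With fresh auxiliary names, it demands a decorated pseudo-computation. Each cell stores its place in binary, the index of its block and the first state seen so far in the block, and passes them on by $\forall p$ items. Existential items demand the next cells, the accusers, the probes and the spines. Disjunctions choose the symbols and the successor of an existential block.

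Every decorated pseudo-computation is then a model with $Z$. Conversely, following existential witnesses maps some decorated pseudo-computation into any connected model with $Z$. By the claim, $t$ maps to all models iff the machine rejects.

Finally we translate the clauses to ShEx. Each name $A$ becomes a shape name with $\delta(A)=m_A{::}\mathit{Lit}^+$, for a fresh predicate $m_A$. A further shape name $\mathsf{All}$ is defined as the conjunction of $(p{::}\mathsf{All}^*,\ p^-{::}\mathsf{All}^*)$, of $(A\text{ OR }m_A{::}\mathit{Lit}^0)$ for each $A$, and of the clauses, translated by

$$\neg A\mapsto m_A{::}\mathit{Lit}^0,\qquad \exists r.A\mapsto(r{::}A,\ r{::}\mathsf{All}^*),\qquad \forall r.A\mapsto r{::}A^*.$$

The mapping produces one node with the types $\mathsf{All}$ and $\mathsf{Root}$. In a solution, the nodes $p$-connected to it form a model, and each of them has type $A$ iff it has an outgoing $m_A$-triple. Conversely, a model becomes a solution once we add these triples, leading to fresh null literals, and the type $\mathsf{All}$. Because of the $m_A$-triples, homomorphisms preserve names whichever types are visible.

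An unrestricted universal solution maps to $t$. Its root therefore lacks $Z$, so it also receives a homomorphism from $t$. Hence such a solution exists iff $t$ maps to every solution, that is, iff the machine rejects. Since 2EXPTIME is closed under complement, the lower bound follows. ∎

### C.4 The Claims of Example 1

Take one fork and one join, each with a literal, two $\mathsf{next}$-triples from the fork to the join, and one back. This valid multigraph supplies a full patch at every node of $G$. By Lemma 2 there is a solution of linear size, and the stars involved are in $N^{\mathrm{fin}}$.

Starting from $G$, repeatedly give each node its missing neighbors, as fresh copies of the neighbors of its image in $G$. This produces a forest with those stars that maps to $G$. Every homomorphism from a forest to $G$ has the inclusion as a section, so $G$ is minimal by Lemma 4(1). It maps to every minimal pattern, so it is the only one. By Lemma 5, the universal solutions are exactly the finite solutions that map to $G$.

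In such a solution, count the $\mathsf{next}$-triples between $\mathsf{Step}$ nodes that are sent to each triple of the cycle. These counts are positive. A $\mathsf{Step}$ node sent to a fork is a fork, and likewise for joins. So the count doubles at each fork and halves at each join. Hence $k=m$, and some count is at least $2^k$.

Conversely, let $k=m$. Take a complete binary tree with $k$ levels of forks, and its mirror image made of joins. Link each fork of the last level to its mirror join by two triples, link the final join to the first fork, and add the literals. This valid multigraph supplies full patches that fit $G$, and Lemma 2 applies. ∎

## D Proofs of Theorems 4, 5 and 6

### D.1 Proof of Theorem 4

Every node of $G_I$ has exactly one type. We first show that every finite solution $J$ receives a homomorphism from a finite solution $J^\circ$ in which the nodes of $G_I$ have no further types.

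The nodes of $J^\circ$ are the pairs $(n,T)$, where $T$ is a type of $n$ in $J$. The only type of $(n,T)$ is $T$. For each triple $(n,p,m)$ of $J$, link $(n,T)$ to $(m,S)$ by $p$ if $p{::}S$ occurs in $\delta(T)$ or $p^-{::}T$ occurs in $\delta(S)$. Identify each node $a$ of type $T$ in $G_I$ with $(a,T)$, and add the triples of $G_I$. All other nodes are nulls. The projection to $J$ is a homomorphism.

Suppose that $r{::}S$ occurs in $\delta(T)$ and that $n$ has type $T$. By validity, all $r$-neighbors $m$ of $n$ in $J$ have type $S$. By compatibility, the $r$-neighbors of $(n,T)$ are exactly the corresponding pairs $(m,S)$. Hence $J^\circ$ is valid.

Call an instance *small* if it has at most $(\eta+1)b$ tuples, where $b$ is the largest number of atoms in a body. We show that if all small valid instances have universal solutions, then every valid $I$ has one.

Take $a\in G_I$ and a set $Y$ of at most $\eta$ half-edges at $a$. Some small $I'\subseteq I$ produces $a$ and the triples of $Y$. It is valid, since functional dependencies pass to subinstances. Let $U$ be a universal solution for $I'$. Then $U^\circ$, with center $a$, is a patch for $Y$ under the original colors of $G_I$. Every finite solution $J$ for $I$ is a solution for $I'$, so this patch fits $J$. Lemmas 3 and 2 give a finite solution for $I$ that maps to all such $J$.

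Constructors are injective and have disjoint ranges. So renaming the values that do not occur in the st-tgds changes $G_{I'}$ only by renaming its constants. Up to such renaming there are finitely many small instances, and Theorem 2 tests each of them. For a fixed setting their universal solutions can be precomputed. There are polynomially many pairs $(a,Y)$, so the construction takes polynomial time.

Now suppose that all small valid instances have finite universal sets. Given a finite solution $J$ for $I$, choose for each $(a,Y)$ a member $U$ of the set for $I'$ that maps to $J$. The same construction gives a solution that maps to $J$, and its size is bounded independently of $J$. Up to renaming nulls there are finitely many such solutions, and they form a universal set. So testing the small instances suffices here too. ∎

### D.2 Proof of Theorem 5

The condition on bouquets is necessary by definition. It is decidable by the algorithm of Theorem 2, which applies to any ground graph, because there are finitely many such bouquets up to renaming constants.

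Assume the condition and take a ground graph $G$. Triples whose predicate does not occur in the schema do not affect validity. We remove them, keeping their nodes, and put them back at the end.

For a coloring $\chi$ of $G$, a node $a$ and a set $Y$ of at most $\eta$ half-edges at $a$, define a bouquet $B=B(\chi,a,Y)$. Its center has color $\chi(a)$. For each $y\in Y$ it has one leaf, reached by a half-edge of the same sort as $y$.

Suppose that $J$ is a finite solution for $G$ in which the nodes of $G$ have at least the types given by $\chi$. In the cover $\hat J$, take a lift of $a$ and the far ends of the lifts of $Y$. These nodes are distinct. Naming them after the constants of $B$ makes $\hat J$ a solution for $B$.

Start with the colors of $G$ as $\chi$, and repeat the following step.

- If some $B(\chi,a,Y)$ has no finite solution, report that $G$ has none.
- Otherwise, take a universal solution $U_B$ for each of these bouquets $B$. Add to $\chi$, at the corresponding nodes of $G$, the types that the center and the leaves have in $U_B$.

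For every finite solution $J$, the composite $U_B\to\hat J\to J$ preserves all types. By induction, every type in $\chi$ therefore holds in every finite solution for $G$, and a report of failure is correct.

After polynomially many steps, $\chi$ stops changing. Each $U_B$ is then a patch for its set $Y$ under $\chi$, and it fits every finite solution $J$. Lemmas 3 and 2 give a universal solution for $G$. For a fixed schema the $U_B$ can be precomputed, so the procedure takes polynomial time.

For the last statement, suppose that all bouquets with at most $\eta$ leaves have finite universal sets. Given a finite solution $J$ for $G$, let $\chi$ be its coloring of $G$. For each $B(\chi,a,Y)$, choose a member of its universal set that maps to $\hat J$. As all types are visible, this member adds no types to the center or the leaves. So it is a patch for $Y$ that fits $J$. As in D.1, we obtain a solution that maps to $J$ and whose size is bounded independently of $J$. Hence $G$ has a finite universal set. ∎

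### D.3 Proof of Theorem 6

Universality, and hence inclusion, is undecidable for linear context-free grammars [1]. Take two such grammars with disjoint nonterminals and start symbols $X_1$ and $X_2$. Disregarding the empty word, we may assume that their rules have the forms $X\to\sigma$, $X\to\sigma Y$ and $X\to Y\sigma$.

The source has a binary relation $E_\sigma$ for each letter $\sigma$, and there is one binary constructor $f$. For each rule $\rho$ and each letter $\sigma'$, take the st-tgd

$$
\begin{aligned}
E_\sigma(x,y)&\Rightarrow X(f(x,y))&&\text{if }\rho\text{ is }X\to\sigma,\\
E_\sigma(x,y)\land E_{\sigma'}(z',z)&\Rightarrow \mathit{Triple}(f(y,z),p_\rho,f(x,z))&&\text{if }\rho\text{ is }X\to\sigma Y,\\
E_{\sigma'}(x,x')\land E_\sigma(y,z)&\Rightarrow \mathit{Triple}(f(x,y),p_\rho,f(x,z))&&\text{if }\rho\text{ is }X\to Y\sigma.
\end{aligned}
$$

The shape names are the nonterminals and a fresh name $W$ with $\delta(W)=\varepsilon$. Let $\delta(Y)$ be the conjunction of $\varepsilon$ and of $p_\rho{::}X^*$ over all rules $\rho$ of the form $X\to\sigma Y$ or $X\to Y\sigma$. Add to $\delta(X_1)$ the conjunct $(X_2\text{ OR }W)$.

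Let $J_0$ be $G_I$ with its types propagated along the constraints $p_\rho{::}X^*$. Every solution contains $J_0$. By induction on derivations, $f(x,y)$ has type $X$ in $J_0$ iff some path from $x$ to $y$ in $I$ spells a word derived from $X$. Adding $W$ to all nodes of $J_0$ gives a finite solution $J_1$. Adding all nonterminals to all nodes instead gives a finite solution $J_2$.

If the first language is included in the second, then $J_0$ is valid for every $I$, and so it is universal. Otherwise, let $I$ be a simple path from $x$ to $y$ that spells a word in the difference. In every solution, $f(x,y)$ has type $X_2$ or type $W$. In the first case the solution does not map to $J_1$, and in the second it does not map to $J_2$. So $I$ has no universal solution. ∎
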